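# A Short Proof of Poly-logarithmic Convergence for Stateless Flow Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof that the stateless flow control mechanism of Awerbuch and Khandekar converges in poly-logarithmically many synchronous rounds from any feasible flow. The proof rests on one statement about their potential function:

> Up to a small additive error, every window of poly-logarithmic length closes an inverse poly-logarithmic fraction of the gap between the potential and its maximum.

No warm-up phase and no classification of rounds or intervals is needed. After a rescaling of the mechanism's accuracy parameter, which we show to be necessary, the flow is $1+\epsilon$ approximate in *every* round from $\tilde O(\log k\cdot\log^5(mCB)/\epsilon^4)$ on. Here $k$ and $m$ count the commodities and edges, and $C$ and $B$ are the ranges of the capacities and benefits. The original analysis gave $\tilde O(\log k\cdot\log^7(mCB)/\epsilon^6)$ for the first such round and bounded only the number of later exceptions.

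## 1 Introduction

In the flow control problem, each commodity has a fixed path through a capacitated network and must choose a sending rate. The aim is to maximize the total benefit without overloading an edge. Awerbuch and Khandekar [2] showed that a very simple rule does this almost optimally. Edges have costs exponential in their loads. A commodity raises its rate slightly if its path costs clearly less than its benefit, and lowers it slightly if the path costs clearly more.

The rule is *stateless*: an agent uses only its current rate, the current loads on its path, and fixed parameters. The analysis must therefore handle an arbitrary feasible start, and paths that switch many times between rising and falling. In [2] this takes a long chain of case distinctions. The purpose of this paper is to remove them.

**The idea.** The mechanism increases a concave potential whose gradient is the vector of path profits. To bound the remaining gap, we must bound these profits at the present time. No path can stay profitable for a whole window, because its flow would outgrow its capacity. So the present profit of *every* path is at most a small tolerance plus the total movement of its edge costs during the window. That movement is paid for by the increase of the potential. Substituting this bound into the tangent inequality for the potential gives geometric convergence.

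## 2 The stateless flow control framework and our results

Let $G=(V,E,c)$ be a directed graph with $m$ edges and positive capacities. Let $\mathcal P$ be a set of $k$ commodities, each identified with a nonempty simple path $p$ and having a benefit $b_p>0$. As in [2], units are chosen so that $1/B\le b_p\le \max_q b_q=1$ and $1\le c(e)\le C$.

A flow $f$ gives each path a value $f(p)\ge0$. We write
$$f(e)=\sum_{p\ni e}f(p),\qquad U(f)=\sum_{p}b_pf(p).$$
The flow is *feasible* if $f(e)\le c(e)$ for all $e$. Let $U^*$ be the maximum of $U$ over feasible flows. One unit on a path of benefit $1$ is feasible, so $U^*\ge1$.

The network is fixed, and all agents act once in each synchronous round. We write $f_t$ for the flow after $t$ rounds. The mechanism is governed by a parameter $\mu$, the steepness of the edge costs, and we analyze all $\mu\ge1$ at once.

**Theorem 1.** *Run the mechanism of Fig. 2 with any $\mu\ge1$ from any feasible flow. Then the flow is feasible at all times, and there is a $T=O(\mu^4\log(2k\mu)\log(2\mu mC))$ such that*
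$$U(f_t)\ \ge\ \Big(1-\frac{2+\ln(\mu mC)}{\mu}\Big)\,U^*\qquad\text{for all }t\ge T.$$

**Corollary 1.** *Let $0<\epsilon\le1$ and $\mu=10\,\epsilon^{-1}\ln(3mCB/\epsilon)$. From any feasible start, the flow stays feasible and satisfies $(1+\epsilon)U(f_t)\ge U^*$ for all $t\ge T$, where*
$$T=O\Big(\frac{\log(k\mu)\cdot\log^5(3mCB/\epsilon)}{\epsilon^4}\Big).$$
*In particular, the flow fails to be $1+\epsilon$ approximate in at most $T$ rounds.*

Our $\tilde O$ hides powers of $\log\mu$. With nothing hidden, the bound is also $O(\log(2k)\log^6(2mCB)/\epsilon^5)$. Corollary 1 thus gives all three assertions of [2, Theorem 1]: feasibility, the convergence time, and the bound on the number of bad rounds.

**The choice of $\mu$.** The setting printed in [2] is $\mu_0=\epsilon^{-1}\ln(mCB)$. The analysis there ends with the ratio $1+O(\epsilon)$, so a rescaling of $\epsilon$ is implicit in its main theorem. Corollary 1 makes the rescaling explicit.

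Theorem 1 also covers $\mu_0$ itself. For $mCB\ge3$ and $\epsilon\le1$, the relative loss is at most $\epsilon+(2+\ln\mu_0)/\mu_0$, which is at most $4\epsilon$ when $\epsilon\ge1/(mCB)$. The remark ending Section 4 shows that the ratio $1+\epsilon$ cannot be guaranteed with $\mu_0$ unchanged.

### 2.1 Previous work

**Stateful algorithms.** Poly-logarithmic algorithms for packing LPs go back to Luby and Nisan [7] and, for flow control, to Bartal, Byers and Raz [4]. Allen-Zhu and Orecchia [1] and Diakonikolas and Orecchia [5] give faster algorithms with concise analyses based on convex optimization. (The algorithm of [1] has a "semi-stateless" variant.) Their steps scale with a truncated gradient, and their proofs use this scaling. They do not cover the fixed $1\pm\beta$ steps studied here.

**Stateless algorithms.** Garg and Young [6] gave a stateless flow control algorithm whose convergence time is linear in $B$. The work closest to ours is [2], together with its extension to general positive LPs [3]. Both argue through *stationary intervals*. They show by contradiction that such an interval is near optimal, by finding a variable that would rise throughout it, and then count the other intervals. (Our description of [3] follows the accounts in [1, 8].) Marašević, Stein and Zussman [8] treat fair packing objectives through stationary rounds and a case analysis of the duality gap.

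| Stateless | Problem [citation] | Rounds |
|---|---|---|
| no | packing/covering LP [5] | $\tilde O(\log^2N/\epsilon^2)$ |
| semi | packing/covering LP [1] | $\tilde O(\log^2N/\epsilon^3)$ |
| yes | packing/covering LP [3] | $\tilde O(\log^4N/\epsilon^5)$ |
| yes | flow control [2] | $\tilde O(\log k\log^7(mCB)/\epsilon^6)$ |
| yes | mechanism of [2], *this analysis* | $\tilde O(\log k\log^5(mCB)/\epsilon^4)$ |

Fig. 1: Convergence bounds. Here $N$ is the size of the LP.

**What is borrowed and what is new.** The mechanism and the potential are from [2]. So are the ideas behind Lemmas 1–3 below: costs move slowly, their movement ("mileage") is charged to the potential, and no path can rise for long. Comparing a monotone potential with a shrunken optimum through the tangent inequality follows [1], which also uses the fact that a large gradient coordinate changes by at most half in one step. We prove all of these facts here.

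Our contribution is Theorem 2, an inequality that holds for every window with no hypothesis on the state of the network. It makes the following parts of [2] unnecessary:

- the saturation phase and the two lemmas on loads, whose proofs are omitted there;
- the division of network states into cheap, reasonable and expensive;
- the benefit mileage and the stationary intervals;
- the probabilistic choice of an anchor path;
- the final count of bad intervals, whose proof is also omitted there.

## 3 The mechanism

Put $\alpha=1/(4\mu)$, $\delta=\ln(1+\alpha/8)/(\mu k)$, and $c(p)=\min_{e\in p}c(e)$. The step size is any $\beta=\Theta(\mu^{-2})$ with $\exp(\mu\beta)\le(1+\alpha/4)/(1+\alpha/8)$, for example $\beta=\alpha/(10\mu)$. These are the settings of [2], where $\delta c(e)$ is written $\ddot f(e)$. They give
$$\mu(\beta+k\delta)\le\ln(1+\alpha/4). \tag{1}$$

> In each round, the agent of path $p$ does the following.
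> 1. Compute the costs $y(e)=\mu\exp[\mu(f(e)/c(e)-1)]$ for $e\in p$, and $y(p)=\sum_{e\in p}y(e)$.
> 2. If $y(p)<(1-\alpha)b_p$, set $f(p)\leftarrow\max\{(1+\beta)f(p),\ \delta c(p)\}$.
> 3. If $y(p)>(1+\alpha)b_p$, set $f(p)\leftarrow(1-\beta)f(p)$.

Fig. 2: The mechanism of Awerbuch and Khandekar.

We call $p$ *cheap* if step 2 applies and *expensive* if step 3 applies. Any other path keeps its flow.

## 4 Analysis

**Notations.** Let $y_t$ denote the costs under $f_t$, and let $s_t(p)=b_p-y_t(p)$ be the *profit* of $p$. Let $\Delta_t=f_{t+1}-f_t$, on both paths and edges.

**Definition 1.** *The potential of a flow $f$ is*
$$\Psi(f)=U(f)-\sum_e c(e)\exp[\mu(f(e)/c(e)-1)],$$
*and $\Psi_t=\Psi(f_t)$.*

The function $\Psi$ is concave, and its gradient at $f_t$ is $s_t$. Hence every flow $h$ satisfies the tangent inequality
$$\Psi(h)-\Psi_t\le\sum_p s_t(p)\,\big(h(p)-f_t(p)\big). \tag{2}$$

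### 4.1 Preliminary observations

**Lemma 1.** *For every $t$, the flow $f_t$ is feasible, and every edge $e$ satisfies*
$$|y_{t+1}(e)-y_t(e)|\le y_t(e)\cdot\min\Big\{\frac\alpha4,\ \frac{2\mu|\Delta_t(e)|}{c(e)}\Big\}. \tag{3}$$

*Proof.* Assume inductively that $f_t$ is feasible. We have $y_{t+1}(e)=y_t(e)\exp(z)$ with $z=\mu\Delta_t(e)/c(e)$. The update rule gives $|\Delta_t(e)|\le\beta f_t(e)+k\delta c(e)$, so $|z|\le\ln(1+\alpha/4)$ by (1). Thus $|\exp(z)-1|\le\min\{\alpha/4,\,2|z|\}$, which is (3).

Flows stay nonnegative since $\beta<1$. If the flow on $e$ increases, then $e$ lies on a cheap path, so $y_{t+1}(e)<(1-\alpha)(1+\alpha/4)<1\le\mu$. By the definition of the cost, this implies $f_{t+1}(e)<c(e)$. Hence $f_{t+1}$ is feasible. □

**Lemma 2.** *Every term of $D_t=\sum_p s_t(p)\Delta_t(p)$ is nonnegative, and*
$$\text{(a)}\ \ D_t\le2(\Psi_{t+1}-\Psi_t),\qquad\quad\text{(b)}\ \ \sum_e c(e)\,|y_{t+1}(e)-y_t(e)|\le16\mu^2D_t.$$
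*In particular, $\Psi_t$ is nondecreasing.*

*Proof.* A path moves only in the direction of its profit, so the terms are nonnegative. A path that moves has $|s_t(p)|>\alpha b_p$, and therefore
$$y_t(p)\le b_p+|s_t(p)|\le\frac2\alpha\,|s_t(p)|. \tag{4}$$

By (3) and (4), such a path has $|s_{t+1}(p)-s_t(p)|\le\frac\alpha4y_t(p)\le\frac12|s_t(p)|$. So (2), applied at time $t+1$ with $h=f_t$, gives (a):
$$\Psi_{t+1}-\Psi_t\ge\sum_p s_{t+1}(p)\Delta_t(p)\ge D_t/2.$$

Again by (3) and (4), the left side of (b) is at most
$$2\mu\sum_e y_t(e)|\Delta_t(e)|\le2\mu\sum_p y_t(p)|\Delta_t(p)|\le\frac{4\mu}\alpha D_t=16\mu^2D_t.\qquad\square$$

Let $\tau$ be the least integer with $(1+\beta)^\tau\delta>1$. Then $1\le\tau=O(\mu^2\log(2k\mu))$.

**Lemma 3.** *No path is cheap at all of the times $t,t+1,\dots,t+\tau$.*

*Proof.* Such a path would have $f_{t+\tau+1}(p)\ge(1+\beta)^\tau\delta c(p)>c(p)$, contrary to Lemma 1. □

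### 4.2 Main theorems

Put $K=32\mu^2+2/\beta=O(\mu^2)$. The following inequality is proved in Section 5.

**Theorem 2 (Gap).** *For every feasible flow $h$ and every time $t$,*
$$\Psi(h)-2\alpha U^*-\Psi_t\ \le\ K\,(\Psi_{t+\tau}-\Psi_t).$$

*Proof of Theorem 1.* Lemma 1 gives feasibility. Let $\eta=\ln(\mu mC)/\mu$. We may assume $\eta<1$, since otherwise the claimed bound is trivial. Let $h$ be an optimal flow multiplied by $1-\eta$. Since $h(e)\le(1-\eta)c(e)$ and $U^*\ge1$,
$$\Psi(h)\ge(1-\eta)U^*-mC\exp(-\mu\eta)\ge(1-\eta-1/\mu)\,U^*.$$

The gap $G_t=\Psi(h)-2\alpha U^*-\Psi_t$ is nonincreasing, and Theorem 2 says that
$$G_{t+\tau}\le(1-1/K)\,G_t.$$
Since $f_0$ is feasible, $\Psi_0\ge-mC$, and so $G_0\le U^*+mC\le2mC\,U^*$. Take $T=\tau\lceil K\ln(4\mu mC)\rceil$. For all $t\ge T$ we then have $G_t\le U^*/(2\mu)$, and hence
$$U(f_t)\ge\Psi_t=\Psi(h)-\frac{U^*}{2\mu}-G_t\ge(1-\eta-2/\mu)\,U^*.\qquad\square$$

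*Proof of Corollary 1.* Let $L=\ln(3mCB/\epsilon)\ge1$, so that $\mu=10L/\epsilon$. Both $\ln L$ and $\ln(mC/\epsilon)$ are at most $L-1$. Therefore
$$2+\ln(\mu mC)\le\ln10+2L\le5L=\epsilon\mu/2.$$
Theorem 1 now gives $U(f_t)\ge(1-\epsilon/2)U^*\ge U^*/(1+\epsilon)$ for all $t\ge T=O(\mu^4\log(k\mu)\,L)$. □

*Remark.* The loss in Theorem 1 cannot be improved in general by more than $2/\mu$. Take one commodity on a path of $m$ unit-capacity edges, so that $U^*=1$, and start from zero flow. By (3), every increase leaves the cost of the path below $1$. Whenever the flow is positive, it therefore satisfies $m\mu\exp[\mu(f_t(p)-1)]<1$, that is, $f_t(p)<1-\ln(\mu m)/\mu$. For $\mu=\mu_0$, $m\ge3$ and $\epsilon<1$, the flow stays below $1-\epsilon$ and is never $1+\epsilon$ approximate.

## 5 Gap proof of Theorem 2

By (2),
$$\Psi(h)-\Psi_t\le\sum_p s_t(p)h(p)-\sum_p s_t(p)f_t(p).$$
We bound the two terms in turn.

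**The flow $h$.** Let
$$W(e)=\sum_{r=t}^{t+\tau-1}|y_{r+1}(e)-y_r(e)|$$
be the movement of the cost of $e$ during the window. By Lemma 3, each path $p$ has a time $u\in[t,t+\tau]$, depending on $p$, with $s_u(p)\le\alpha b_p$. Hence
$$s_t(p)\le\alpha b_p+\sum_{e\in p}W(e)\qquad\text{for every }p.$$
Multiply by $h(p)$ and sum over $p$. Feasibility of $h$ and Lemma 2 give
$$\sum_p s_t(p)h(p)\le\alpha U^*+\sum_e c(e)W(e)\le\alpha U^*+32\mu^2(\Psi_{t+\tau}-\Psi_t). \tag{5}$$

**The flow $f_t$.** Every path satisfies
$$-s_t(p)f_t(p)\le\alpha b_pf_t(p)+s_t(p)\Delta_t(p)/\beta.$$
Indeed, both terms on the right are nonnegative. The second equals the left side if $p$ is expensive, and the first bounds the left side otherwise. Sum over $p$. Feasibility of $f_t$, Lemma 2(a) and $\Psi_{t+1}\le\Psi_{t+\tau}$ give
$$-\sum_p s_t(p)f_t(p)\le\alpha U^*+\frac{D_t}{\beta}\le\alpha U^*+\frac2\beta(\Psi_{t+\tau}-\Psi_t). \tag{6}$$

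Adding (5) and (6) proves the theorem. □
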